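# Recovery of Low Entropy Probability Measures: The Infinity Norm Relaxation Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimizing the entropy of a probability measure on $n$ atoms under moment constraints. Pilanci, El Ghaoui and Chandrasekaran proposed to find concentrated measures by maximizing the largest atom, which takes $n$ linear programs. We show that for every Rényi entropy the worst case guarantee of this method is the best possible. For the Shannon entropy, it is NP-hard to distinguish constraints satisfied by a measure with $n^{\epsilon}$ atoms from constraints which force entropy at least $(1-\epsilon)\log n$. Hence the minimum entropy power is NP-hard to approximate within $n^{1-\epsilon}$. For each order $\alpha>1$, the linear programs approximate the minimum entropy within $\alpha/(\alpha-1)$ and the minimum entropy power within $n^{1/\alpha}$. We prove that neither the ratio nor the exponent can be improved unless NP has quasi-polynomial time algorithms. All reductions are deterministic.

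## 1 Introduction

This paper concerns problems of the form

$$H_\alpha^*=\min_{x\in P}H_\alpha(x),\qquad P=\{x\in\mathbb R^n:\ Ax=0,\ 1^Tx=1,\ x\ge 0\},\tag{1}$$

where each row of $A$ is a moment constraint with its prescribed value subtracted, and

$$H_\alpha(x)=\frac1{1-\alpha}\log\sum_i x_i^\alpha$$

is the Rényi entropy. Logarithms are in base two. The entropy is nonincreasing in $\alpha$, and its limiting cases are $H_0=\log\mathbf{card}(x)$, the Shannon entropy $H_1$, and $H_\infty=-\log\max_i x_i$. The *entropy power* $2^{H_\alpha(x)}$ measures the effective number of atoms of $x$.

The $\ell_1$ heuristic cannot distinguish between points of the simplex. Pilanci, El Ghaoui and Chandrasekaran [1] replaced it with $1/\max_i x_i$, which can be minimized exactly by $n$ convex programs. They gave the minimum entropy power problem, the case $\alpha=1$, as a motivation. Their relaxation looks at only one atom, so one might expect a more elaborate method to do much better. We show that in the worst case no efficient method does.

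Exact norm maximization over a polytope is NP-hard [2], and so is (1) for every finite $\alpha$ [3]. Some structured cases, such as minimum entropy set cover [4] and minimum entropy coupling [5], admit a constant additive error. Among neighbouring problems, almost polynomial inapproximability is known for sparsest solutions of linear systems [6], for quadratic programming [7], and for the $\ell_2/\ell_1$ ratio on a subspace [8]. Fixed polynomial factors were recently obtained for the nearest codeword problem (see [9]). A lower bound on the support says nothing about entropy, since nearly all atoms may have negligible mass. We are not aware of an earlier determination of the approximability of the Shannon entropy in (1), or of the threshold as a function of $\alpha$.

Our proofs use Sherali–Adams local distributions [10], Nisan–Wigderson designs [11], Trevisan's reconstruction argument [12], the expanders of Guruswami, Umans and Vadhan [13], Wegman–Carter tree hashing [14] and the halving algorithm [15]. Rounding a local distribution after conditioning is an idea from [16]. Dispersers were used to obtain tight inapproximability exponents in [17], [18]. The main difficulty here is that the hashed variables have no joint distribution, so each extraction argument must be carried out a few variables at a time.

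Section 2 states the results. Section 3 turns local distributions into moment constraints, and Sections 4 and 5 treat the Shannon and Rényi entropies.

## 2 Optimizing entropy over probability measures

We first record the guarantee of the relaxation in [1], which follows from a standard comparison of entropies. Let $\hat x$ maximize $\max_i x_i$ over $P$.

**Proposition 2.1.** *For $1<\alpha<\infty$,*

$$H_\alpha(\hat x)\le\min\Big\{\frac{\alpha}{\alpha-1}H_\alpha^*,\ \log n\Big\}\le H_\alpha^*+\frac1\alpha\log n.\tag{2}$$

*Proof.* Since $\sum_i\hat x_i^\alpha\ge\max_i\hat x_i^\alpha$, we have $H_\alpha(\hat x)\le\frac\alpha{\alpha-1}H_\infty^*\le\frac\alpha{\alpha-1}H^*_\alpha$. Also $H_\alpha\le\log n$. For the last inequality, average the two bounds with weights $1-1/\alpha$ and $1/\alpha$. $\square$

### 2.1 The quality of approximation cannot be improved

At $\alpha=1$ the bound (2) becomes trivial. Our first theorem shows that this is unavoidable.

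**Theorem 2.2.** *For every $0<\epsilon<1/2$ it is NP-hard to distinguish the following cases, for matrices $A$ with entries in $\{0,\pm1\}$:*

- *Yes: $P$ contains a measure which is uniform on at most $n^\epsilon$ atoms.*
- *No: every $x\in P$ satisfies $H_1(x)\ge(1-\epsilon)\log n$.*

**Theorem 2.3.** *Fix $1<\alpha<\infty$ and $\epsilon>0$. There is a deterministic reduction, running in time $2^{(\log N)^{O(1)}}$ on SAT instances of size $N$, which produces a matrix $A$ with entries in $\{0,\pm1\}$ such that:*

- *If the instance is satisfiable, $P$ contains a measure which is uniform on at most $n^{1-1/\alpha+\epsilon}$ atoms.*
- *Otherwise, every $x\in P$ satisfies $H_\alpha(x)\ge(1-\epsilon)\log n$.*

In both theorems $P$ can be taken nonempty. If a linear program finds it empty, we replace it by a system whose only solution is uniform. Comparing the two cases, and using monotonicity in $\alpha$, gives the following.

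**Corollary 2.4.** *Let $\epsilon>0$.*

*(a) For $0\le\alpha\le1$, it is NP-hard to approximate $H^*_\alpha$ within any constant factor, or $2^{H_\alpha^*}$ within $n^{1-\epsilon}$.*

*(b) For $1<\alpha<\infty$, the relaxation of [1] approximates $H_\alpha^*$ within $\frac{\alpha}{\alpha-1}$ and $2^{H^*_\alpha}$ within $n^{1/\alpha}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial time algorithm achieves $\frac\alpha{\alpha-1}-\epsilon$ or $n^{1/\alpha-\epsilon}$, respectively.*

The first bound in (2) is in fact optimal at every polynomial level of sparsity. Start from Theorem 2.3, and either add atoms constrained to be zero or split every atom into equal parts. For any $0<\kappa<1$ this gives a gap between $n^{\kappa+\epsilon}$ atoms and entropy $(\min\{1,\frac{\alpha\kappa}{\alpha-1}\}-\epsilon)\log n$.

Theorem 2.2 also rules out approximate sparsity. If a set of $j$ atoms has mass $p$, then $H_1(x)\le1+\log n-p\log(n/j)$. So even when a feasible measure with $n^{0.01}$ atoms exists, it is NP-hard to find a feasible measure with one percent of its mass on $n^{0.99}$ atoms.

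## 3 Moment constraints from local distributions

By the PCP theorem [19], there is a constant $\delta_0>0$ for which the following problem is NP-hard. Given a formula $\varphi$ with $N$ clauses of three literals, decide whether it is satisfiable or every assignment violates at least $\delta_0N$ clauses. From now on "unsatisfiable" means the second case. Put $\lambda=\lceil\log3N\rceil$. We assume that $\lambda$ is sufficiently large, and asymptotic notation refers to $\lambda\to\infty$.

A *circuit* is a list of nodes. Its *inputs* are the Boolean variables of $\varphi$. Every other node is a *gate*, which takes values in $\{0,1\}^b$ and is a specified function of two earlier nodes. When necessary, bits are padded with zeros to length $b$.

A *local distribution of level $r$* assigns to every set $S$ of at most $r$ nodes a distribution $\mu_S$ on their values. These distributions must have consistent marginals, and $\mu_S$ must respect every clause and gate equation whose nodes lie in $S$.

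We write $\Pr$ and $\mathbb E$ for quantities involving at most $r$ nodes, and $\operatorname{avg}$ for uniform averages over indices. An inequality involving at most $r$ nodes in total can be proved as for ordinary random variables, and such inequalities can then be added. Conditioning on an event of positive probability which involves $j$ nodes gives a local distribution of level $r-j$.

Let $M$ be the total number of coordinates $\mu_S(a)$. Our lower bounds will apply to only a few functions of these coordinates. The next proposition makes the remaining coordinates negligible. It uses nested copies of one cone, in the spirit of [20].

**Proposition 3.1.** *Let $Z_1,\dots,Z_k$, $k\ge2$, be functions with values in a finite set $\Omega$, each depending on at most $r$ nodes. For a local distribution of level $r$, let $\xi(i,a)=\Pr[Z_i=a]/k$. For every $I\ge1$ one can construct, in time polynomial in $n$, a system (1) with entries in $\{0,\pm1\}$ and*

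$$(k|\Omega|)^I\le n\le2M(k|\Omega|)^I$$

*which has the following properties.*

*(i) If $\varphi$ is satisfiable, $P$ contains a uniform measure on at most $2Mk^I$ atoms.*

*(ii) If $H_1(\xi)\ge\gamma$ for every local distribution, then $H_1(x)\ge(1-1/k)I\gamma$ on $P$.*

*(iii) Let $\alpha>1$ and $\Phi\ge1$. If $\sum_{i,a}\Pr[Z_i=a]^\alpha\le\Phi$ for every local distribution, then $\sum_jx_j^\alpha\le(I+1)(\Phi/k^\alpha)^I$ on $P$.*

*Proof.* The nonnegative multiples of local distributions are described by nonnegativity and homogeneous equations with coefficients $0,\pm1$. The coordinate $\mu_\emptyset$ is the mass. Take one copy of this system for each word $\omega$ of length at most $I$ over the alphabet $[k]\times\Omega$, and denote its mass by $m_\omega$. For $|\omega|<I$, require $m_{\omega(i,a)}$ to equal the mass which copy $\omega$ gives to the event $Z_i=a$. The vector $x$ consists of all coordinates of all copies.

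A satisfying assignment determines every node and every $Z_i$. Put the corresponding point mass in each copy whose word consists of correct pairs $(i,Z_i)$, and put zero in the other copies. This is a $0/1$ solution with at most $M\sum_{j\le I}k^j$ ones. Normalizing it proves (i).

Now let $x\in P$. Draw a coordinate from $x$, and let $\omega$ be the word of its copy. The coordinates of a copy sum to a fixed multiple of its mass, and $\sum_{|\omega|=j}m_\omega=k^jm_\emptyset$. Thus $\omega$ has probability

$$\pi_\omega=\frac{m_\omega}{m_\emptyset\sum_{j\le I}k^j}.$$

Its length is $I$ with probability at least $1-1/k$. Given this length and a proper prefix $\omega'$, the next letter has the law $\xi$ of the normalized copy $\omega'$. The chain rule proves (ii).

For (iii), induction gives $\sum_{|\omega|=j}(m_\omega/m_\emptyset)^\alpha\le\Phi^j$. Hence $\sum_j x_j^\alpha\le\sum_\omega\pi_\omega^\alpha\le k^{-\alpha I}\sum_{j\le I}\Phi^j$. $\square$

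## 4 Minimizing the Shannon entropy

We construct a family of gates whose entropy is much larger than the number of bits needed to name one of them.

**Proposition 4.1.** *There is an absolute integer constant $C_0$ with the following property. Let $d=C_0\lambda$, and let $b\in[\lambda,\lambda^{10}]$ be a multiple of $\lceil\sqrt\lambda\rceil$. In time $2^{O(b)}$ one can construct a circuit with $2^{O(\lambda)}$ nodes, gates $Y_s$ for $s\in\{0,1\}^d$, and an integer $K=2^{(1-o(1))b}$, such that if $\varphi$ is unsatisfiable then*

$$\operatorname{avg}_s\Pr[Y_s\in L_s]=O(1/b)\tag{3}$$

*for every local distribution of level five and all lists $L_s$ of size at most $K$.*

We will show that whenever $Y_s$ falls in a short list, its value predicts almost all the inputs. For a node $U$, a list $L$ and an input $X$, define

$$\operatorname{err}(U,L;X)=\min_{D}\Pr[U\in L,\ X\ne D(U)],$$

where $D$ ranges over all Boolean functions. The predictors $D$ occur only in the analysis and need not be efficient. Throughout this section local distributions have level five. The parameters are

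$$J=\lfloor\tfrac1{10}\log_4\lambda\rfloor,\qquad\ell_j=\lceil\lambda4^{-8j}\rceil,\qquad\ell_*=\ell_J=\Theta(\lambda^{1/5}),\qquad\theta=2^{-\ell_*},$$

$$q=2^{\lceil\sqrt\lambda\rceil},\qquad c=b/\log q,\qquad h=q\theta^2,\qquad K=h^c(\theta/2)^{\ell_*+2}.$$

Note that $\log K=b-2c\ell_*-O(\ell_*^2)=(1-o(1))b$.

### 4.1 Hashing a short sequence

Identify $\{0,1\}^b$ with $\mathbb F_q^c$, and $\mathbb F_q^{2c}$ with the polynomials of degree less than $2c$. Fix an irreducible polynomial $E$ of degree $2c$. For $y\in\mathbb F_q$ define $g_y:\mathbb F_q^{2c}\to\mathbb F_q^c$ by

$$g_y(v)=\big((v^{h^i}\bmod E)(y)\big)_{0\le i<c}.$$

These maps can be tabulated in time $2^{O(b)}$. Theorem 3.3 of [13] states that every set $S\subseteq\mathbb F_q^{2c}$ with $|S|\le h^c$ satisfies $\sum_y|g_y(S)|\ge(q-(2c-1)(h-1)c)|S|$. Since $4c^2\theta\le1$, this gives

$$\sum_y|g_y(S)|\ge(1-\theta/2)\,q|S|.\tag{4}$$

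Let $W$ be a sequence of $2^\ell$ inputs, with repetitions allowed. For $s\in\mathbb F_q^\ell$ we define a node $T_s(W)$. If $\ell=0$, it is the single input. Otherwise let $W^0,W^1$ be the two halves of $W$, and set

$$T_{(s',y)}(W)=g_y\big(T_{s'}(W^0),T_{s'}(W^1)\big).$$

We say that $W$ is *hashed* if the circuit contains all these gates, for all $s$. The same formula defines $T_s$ on ordinary bit strings.

**Lemma 4.2.** *Let $W$ be hashed and of length $2^\ell$. Suppose $|L_s|\le K'$ for all $s$, where $K'$ is an integer with $K'(2/\theta)^\ell<h^c$. Then for every position $p$,*

$$\operatorname{avg}_s\operatorname{err}(T_s(W),L_s;W_p)\le2\ell\theta.$$

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Fix $s'$ and put $U=(T_{s'}(W^0),T_{s'}(W^1))$. Let $S$ be the set of $v$ such that $g_y(v)\in L_{(s',y)}$ for at least $\theta q$ values of $y$. For $S'\subseteq S$ with $|S'|\le h^c$, inequality (4) gives

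$$(1-\theta/2)q|S'|\le qK'+(1-\theta)q|S'|.$$

Thus $|S'|\le2K'/\theta<h^c$, and therefore $|S|\le2K'/\theta$. By the definition of $S$,

$$\operatorname{avg}_y\Pr[U\notin S,\ g_y(U)\in L_{(s',y)}]\le\theta.$$

Order $S$ as $v_1,v_2,\dots$ by decreasing $\Pr[U=v_i]$, and decode a value of $g_y$ to its first preimage in this order. Let $e_i$ be the fraction of $y$ for which $v_i$ is decoded wrongly. Applying (4) to $\{v_1,\dots,v_j\}$ gives $\sum_{i\le j}e_i\le j\theta/2$ for every $j$. Summation by parts then gives $\sum_i\Pr[U=v_i]e_i\le\theta/2$.

Suppose $p$ lies in the half $W^a$. Give $T_{s'}(W^a)$ the list obtained by projecting $S$ onto the corresponding half. This list depends on $s'$ but not on $y$, and has size at most $2K'/\theta$. To predict $W_p$, decode $U$ and apply the inductive predictor to that half. On average over $s'$ and $y$, the error is at most $\theta+\theta/2+2(\ell-1)\theta$. This union bound involves only a gate, its two children and $W_p$. $\square$

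### 4.2 Predicting a missing bit

A hash tree on all the inputs would have too many seeds. The following lemma allows us to hash only a small part of them.

**Lemma 4.3.** *Let $X_1,\dots,X_m$ be a hashed sequence, with $m\le2^{\ell_*}$. Let $U_1,\dots,U_m$ be any nodes, with lists $L_i$ of size at most $K$. Then*

$$\sum_i\operatorname{err}(U_i,L_i;X_i)\le b+2\sum_{i\ne j}\operatorname{err}(U_i,L_i;X_j)+2m^2\ell_*\theta.\tag{5}$$

*Proof.* Let $\mathcal E_i$ be the event $U_i\in L_i$, and put $e_i=\sum_{j\ne i}\operatorname{err}(U_i,L_i;X_j)$. Let $G^i\in\{0,1\}^m$ have $X_i$ in position $i$, and the best prediction of $X_j$ from $U_i$ in every other position $j$. It is a function of the two nodes $U_i,X_i$. The possible values of $G^i$ on $\mathcal E_i$, over all $i$, form a set $\mathcal C$ with $|\mathcal C|\le2mK\le2^b$.

Apply Lemma 4.2 to $X$ with the lists $T_s(\mathcal C)$. The choice of $K$ permits this. We obtain a seed $s$, its node $T=T_s(X)$, and a map $D$ into $\{0,1\}^m$ such that

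$$\sum_j\Pr[T\in T_s(\mathcal C),\ X_j\ne D(T)_j]\le2m\ell_*\theta.$$

We claim that

$$\Pr[\mathcal E_i,\ D(T)\ne G^i]\le2e_i+2m\ell_*\theta.\tag{6}$$

For a node $v$ of the hash tree, let $\tilde v$ be the value computed for it from $G^i$. If $v$ has children $v_0,v_1$, the distribution of the five nodes $U_i,X_i,v,v_0,v_1$ gives

$$\Pr[\mathcal E_i,v\ne\tilde v]\le\Pr[\mathcal E_i,v_0\ne\tilde v_0]+\Pr[\mathcal E_i,v_1\ne\tilde v_1].$$

Iterating down to the leaves yields $\Pr[\mathcal E_i,T\ne T_s(G^i)]\le e_i$. If instead $\mathcal E_i$ holds and $T=T_s(G^i)$, then $T\in T_s(\mathcal C)$. A disagreement $D(T)_j\ne G^i_j$ then forces one of these two bits to differ from $X_j$. Summing over $j$ bounds this case by $e_i+2m\ell_*\theta$, which proves (6).

Given a prefix, the halving rule predicts the more common next bit among the strings of $\mathcal C$ with that prefix. It makes at most $\log|\mathcal C|\le b$ mistakes on any string of $\mathcal C$, since each mistake at least halves the number of remaining strings.

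Predict $X_i$ by applying this rule to the first $i-1$ bits of $G^i$, which depend only on $U_i$. Suppose $\mathcal E_i$ holds and the prediction is wrong. Then either the event in (6) occurs, or $D(T)$ lies in $\mathcal C$ and the rule makes a mistake at position $i$ of $D(T)$. The latter events depend only on the single node $T$, so their probabilities sum to at most $b$. This proves (5). $\square$

### 4.3 Sketching a long sequence

We need the following standard design [11].

**Lemma 4.4.** *There is an absolute constant $B$ such that, in time $2^{O(\ell)}$, one can construct $2^\ell$ subsets of $[B\ell]$ of size $\ell$ whose pairwise intersections have size at most $2^{-17}\ell$.*

*Proof.* Take $B=2^{2^{18}}$, and consider the sets with one element in each of $\ell$ groups of size $B$. A given set has too large an intersection with at most a fraction $2^\ell B^{-\ell/2^{17}}=2^{-\ell}$ of them. Choose the sets greedily. $\square$

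For $\rho\in\{0,1\}^{B\ell}$, let $\sigma_i(\rho)\in\{0,1\}^\ell$ be its restriction to the $i$th set. When $i$ is fixed we write $\rho=(w,p)$, where $p=\sigma_i(\rho)$ and $w$ consists of the other bits. For fixed $w$ and $j\ne i$, the string $\sigma_j(w,p)$ depends on at most $2^{-17}\ell$ bits of $p$.

A *sketch of $W$ with error $\eta$* is a family of gates $Y_s$, indexed by binary seeds of a fixed length, such that

$$\operatorname{avg}_{s,p}\operatorname{err}(Y_s,L_s;W_p)\le\eta$$

for every local distribution and all lists of size at most $K$. Adding gates to the circuit preserves this property.

Let $\eta_0$ be the largest power of two not exceeding $1/(6b)$, and let $\eta_{j+1}=\eta_j^4$. Then

$$\log(1/\eta_J)=O(\lambda^{1/10}\log\lambda)=o(\ell_*).\tag{7}$$

**Lemma 4.5.** *For $0\le j\le J$, every sequence of $2^{\ell_j}$ inputs has a sketch with error $\eta_j$. Its seed length does not depend on the sequence and is at most $B(\ell_j+\dots+\ell_{J-1})+\ell_*\log q$. The construction uses $2^{O(\lambda)}$ gates.*

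*Proof.* For $j=J$, hash the sequence and use the gates $T_s$. Lemma 4.2 and (7) bound the error by $2\ell_*\theta\le\eta_J$.

For $j<J$, write $\ell=\ell_j$, $\ell'=\ell_{j+1}$, $\eta=\eta_j$ and $m=\eta^{-2}$. We have $2^{-17}\ell\le\ell'/2$, and (7) gives $m\le2^{\ell_*/2}$. Index the given sequence $W$ by $\{0,1\}^\ell$ and use the first $m$ sets of the design. For every $\rho$, hash the sequence

$$X^\rho=(W_{\sigma_1(\rho)},\dots,W_{\sigma_m(\rho)}).$$

For each pair $(i,w)$, form a sequence $W^{i,w}$ of length $2^{\ell'}$ with $m$ equal segments. For $i'\ne i$, segment $i'$ lists the inputs $W_{\sigma_{i'}(w,p)}$ over all settings of the relevant bits of $p$, each setting equally often. This is possible because there are at most $\ell'/2$ relevant bits, and the segment length is a power of two which is at least $2^{\ell'/2}$. Fill segment $i$ arbitrarily.

By induction, $W^{i,w}$ has a sketch $(Y_{i,w,s})_s$ with error $\eta^4$. We show that the whole family $(Y_{i,w,s})$ is a sketch of $W$.

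Fix lists $L_{i,w,s}$. For each $\rho$ and $s$, apply Lemma 4.3 to $X^\rho$ with $U_i=Y_{i,w,s}$, where $w$ is the part of $\rho$ outside the $i$th set. Divide (5) by $m$ and average over $\rho$ and $s$. The left side becomes the error of the proposed sketch. For each $i$, the terms $\operatorname{err}(U_i,L_i;X^\rho_{i'})$ with $i'\neq i$ average to the errors on the corresponding segments of $W^{i,w}$. Their sum therefore averages to at most $m\eta^4$. The error is thus at most

$$\frac bm+2m\eta^4+2m\ell_*\theta=b\eta^2+2\eta^2+2\eta^{-2}\ell_*\theta\le\eta,$$

where we used $\eta\le1/(6b)$ and (7).

The pair $(i,w)$ takes at most $B\ell$ bits, which gives the seed length. This step creates at most $2^{B\ell}$ recursive calls and hashes $2^{B\ell}$ sequences, each at a cost of $2^{o(\lambda)}$ gates. Since $\sum_j\ell_j=O(\lambda)$, the total is $2^{O(\lambda)}$. $\square$

*Proof of Proposition 4.1.* List the $3N$ variable occurrences of $\varphi$, and pad the list to a sequence $W$ of length $2^\lambda<6N$. Take its sketch with error $\eta_0$. The seed length is $O(\lambda)$ with an absolute constant, so we may add unused bits to make it $d=C_0\lambda$.

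Condition on an event $Y_s=a$ of positive probability, and assign each input its more likely value. This assignment is an optimal predictor, and it violates at least $\delta_0N$ clauses. Each such clause holds with conditional probability one, so the conditional prediction errors of its three occurrences sum to at least one. Summing over $a\in L_s$ gives

$$\operatorname{avg}_p\operatorname{err}(Y_s,L_s;W_p)\ge\frac{\delta_0}6\Pr[Y_s\in L_s].$$

Hence the left side of (3) is at most $6\eta_0/\delta_0\le1/(\delta_0b)$. $\square$

*Proof of Theorem 2.2.* Let $b$ be the least multiple of $\lceil\sqrt\lambda\rceil$ with $b\ge2d/\epsilon$. Apply Proposition 3.1 with $r=5$ to the $k=2^d$ gates $Y_s$. Since $\log M=O(b)$, we can choose a constant $I$ with $\log(2M)\le\epsilon Ib/2$. The reduction takes time $2^{O(Ib)}=N^{O(1)}$, and

$$I(d+b)\le\log n\le(1+\epsilon/2)I(d+b).$$

If $\varphi$ is satisfiable, part (i) gives a uniform measure on at most $2Mk^I\le2^{\epsilon Ib}\le n^\epsilon$ atoms.

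Otherwise, let $L_s$ contain the $K$ most likely values of $Y_s$. Every other value has probability at most $1/K$, so $H_1(Y_s)\ge\Pr[Y_s\notin L_s]\log K$. By (3), $H_1(\xi)\ge d+(1-o(1))b$. Part (ii) now gives $H_1(x)\ge(1-o(1))I(d+b)\ge(1-\epsilon)\log n$. $\square$

## 5 Minimizing Rényi entropies

For $\alpha>1$, a small exceptional mass can dominate $\sum_i x_i^\alpha$. We therefore need $k$ outputs whose probabilities of falling in short lists sum to $k^{o(1)}$, whereas (3) gives only $o(k)$. We first achieve this with large alphabets, and then reduce the alphabets to the size required by (2).

Use Proposition 4.1 with $b=\lambda^9\lceil\sqrt\lambda\rceil$, and put $Q=d^8=o(b)$.

### 5.1 Making concentrated outputs rare

Put $\beta=1/(2d)$, and choose $\ell$ with $128d^{12}\le2^\ell<256d^{12}$. For functions on $\{0,1\}^\ell$ write $\langle F,G\rangle=\operatorname{avg}_pF(p)G(p)$.

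Choose $2^Q$ Boolean functions $f_u$ on $\{0,1\}^\ell$ whose signed versions $F_u=2f_u-1$ satisfy $\langle F_u,F_{u'}\rangle\le\beta^2/2$ for $u\ne u'$. By Hoeffding's inequality, each choice excludes at most a fraction $\exp(-2^\ell\beta^4/8)\le e^{-Q}$ of the candidates. A greedy search therefore succeeds, in time $2^{\lambda^{O(1)}}$.

Every function $G$ with values in $[-1,1]$ satisfies

$$\#\{u:\langle F_u,G\rangle>\beta\}\le2/\beta^2=8d^2.\tag{8}$$

Indeed, if there are $j$ such indices, Cauchy–Schwarz applied to the sum of their functions $F_u$ gives $j^2\beta^2\le j+j^2\beta^2/2$.

Take $d$ sets from Lemma 4.4 and put $t=2^{B\ell}=\lambda^{O(1)}$. Following Trevisan's construction [12], define

$$s_u(\rho)=\big(f_u(\sigma_1(\rho)),\dots,f_u(\sigma_d(\rho))\big)\in\{0,1\}^d.$$

Let $V_u=(Y_{s_u(\rho)})_{\rho}$, a tuple of $t$ gates.

**Lemma 5.1.** *Suppose $\varphi$ is unsatisfiable. For every local distribution of level at least $3t$ and all lists $L_u$ of size at most $2^{b/2}$,*

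$$\sum_u\Pr[V_u\in L_u]\le\Lambda:=16d^3\,2^{16d^7}=2^{o(Q)}.$$

*Proof.* Let $L$ contain every $b$-bit entry of every tuple in the lists. Then $|L|\le2^Qt2^{b/2}\le K$. Put

$$z(s)=\mathbf 1[Y_s\in L],\qquad e_u=\prod_\rho z(s_u(\rho)),\qquad\Sigma=\sum_u\mathbb E[e_u].$$

It suffices to bound $\Sigma$. If $\mathbb E[e_u]>0$, conditioning on $e_u=1$ leaves a local distribution of level at least five. Thus (3) gives $\operatorname{avg}_s\mathbb E[e_uz(s)]\le\frac12\mathbb E[e_u]$.

Let $s^{(i)}$ consist of the first $i$ bits of $s_u(\rho)$ followed by the last $d-i$ bits of $s$. Since $e_uz(s^{(d)})=e_u$, telescoping gives

$$\tfrac12\mathbb E[e_u]\le\sum_{i=1}^d\operatorname{avg}_{\rho,s}\mathbb E\big[e_u\big(z(s^{(i)})-z(s^{(i-1)})\big)\big].\tag{9}$$

Fix $i$, write $\rho=(w,p)$, and fix $w$ and the suffix $s_{>i}$. As $p$ varies, the first $i-1$ bits of $s_u(w,p)$ read $f_u$ on a set of at most $d2^{\ell/2}\le16d^7$ points. This set does not depend on $u$. For an assignment $\tau$ of bits to the set, let $\pi_\tau(p)$ be the resulting prefix of length $i-1$, and define

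$$G_\tau(p)=z(\pi_\tau(p),1,s_{>i})-z(\pi_\tau(p),0,s_{>i}).$$

The whole function $G_\tau$ depends on at most $2^{\ell+1}\le2t$ gates, so it has a joint distribution with $e_u$.

Let $\tau_u$ be the restriction of $f_u$ to the set. The difference in (9) equals $(f_u(p)-s_i)G_{\tau_u}(p)$, whose average over $p$ and $s_i$ is $\frac12\langle F_u,G_{\tau_u}\rangle$. Applying (8) within the distribution of each $G_\tau$ gives

$$\sum_u\mathbb E\big[e_u\langle F_u,G_{\tau_u}\rangle\big]\le\beta\Sigma+\sum_\tau\sum_u\Pr[\langle F_u,G_\tau\rangle>\beta]\le\beta\Sigma+8d^2\,2^{16d^7}.$$

Summing (9) over $u$ therefore yields $\frac12\Sigma\le\frac d2(\beta\Sigma+8d^22^{16d^7})$. Since $d\beta=1/2$, this gives $\Sigma\le\Lambda$. $\square$

### 5.2 Reducing the alphabet

**Lemma 5.2.** *Let $\Delta,D,R$ be positive integers with $D\le R^{\alpha-1}$. In time $2^{O(\Delta+DR)}$ one can construct maps $C_1,\dots,C_D:\{0,1\}^\Delta\to[R]$ such that every nonnegative measure $\nu$ on $\{0,1\}^\Delta$ satisfies*

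$$\sum_{e\in[D]}\sum_{a\in[R]}\nu(C_e^{-1}(a))^\alpha\le(2\Delta\|\nu\|_1)^\alpha+(4D^2R\|\nu\|_\infty)^\alpha.\tag{10}$$

*Proof.* Consider sets $S\subseteq[D]\times[R]$ of size $R$. Say that a word $a\in[R]^D$ *overloads* $S$ if $(e,a_e)\in S$ for more than $\Delta$ indices $e$. For a uniform word these $D$ events are independent and their probabilities sum to one. So it overloads $S$ with probability at most $1/(\Delta+1)!\le2^{-\Delta}$.

Choose the $2^\Delta$ words $(C_e(v))_e$ one at a time. Let $o(S)$ count the chosen words which overload $S$. The potential $\sum_S2^{o(S)}$ starts at no more than $2^{DR}$. At each step, exhaustive search finds a word which multiplies it by at most $1+2^{-\Delta}$. The final potential is less than $3\cdot2^{DR}$, so $o(S)\le DR+1$ for every $S$.

It follows that the $R$ largest of the numbers $\nu(C_e^{-1}(a))$ sum to at most

$$X=\Delta\|\nu\|_1+2D^2R\|\nu\|_\infty.$$

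They contribute at most $X^\alpha$ to the left side of (10). Each remaining number is at most $X/R$, so together these contribute at most $DR(X/R)^\alpha\le X^\alpha$. By convexity, $2X^\alpha$ is at most the right side of (10). $\square$

Hashing every $V_u$ once would leave one exceptional hash for each $u$, which is too many. We instead arrange the tuples in a tree, so that the choice of a hash also selects the next tuple.

*Proof of Theorem 2.3.* We may assume that $\alpha$ and $\epsilon$ are rational, by decreasing $\epsilon$ and slightly increasing $\alpha$. Put

$$\Delta=tb,\qquad D=\lceil(2\Delta)^{\alpha/\epsilon}\rceil,\qquad R=\lceil D^{1/(\alpha-1)}\rceil,\qquad m=\lfloor Q/\log D\rfloor,\qquad k=D^m.$$

The numbers $\Delta,D,R,m$ are polynomial in $\lambda$, and $\log k=(1-o(1))Q$.

The complete $D$-ary tree of depth $m$ has fewer than $2^Q$ internal vertices. Assign distinct indices $u$ to them, and hence tuples $V_u\in\{0,1\}^\Delta$. Define $Z$ to be the empty string at the root. At the $e$th child $ue$ of $u$, set

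$$Z_{ue}=(Z_u,C_e(V_u)).$$

Each $Z_u$ depends on at most $mt$ gates. We use local distributions of level $r=(m+3)t$.

Suppose $\varphi$ is unsatisfiable, and let

$$\Phi_j=\sum_{u\text{ at depth }j}\ \sum_\zeta\Pr[Z_u=\zeta]^\alpha.$$

For $j<m$, apply (10) to each measure $\nu_{u,\zeta}(v)=\Pr[Z_u=\zeta,V_u=v]$ and sum over $u$ at depth $j$ and over $\zeta$. Since these measures are bounded by one,

$$\Phi_{j+1}\le(2\Delta)^\alpha\Phi_j+(4D^2R)^\alpha\sum_{u,\zeta}\|\nu_{u,\zeta}\|_\infty.$$

Let $L_u$ contain one maximizer of $\nu_{u,\zeta}$ for each $\zeta$. Then $|L_u|\le R^m=2^{O(Q)}\le2^{b/2}$ and $\sum_\zeta\|\nu_{u,\zeta}\|_\infty\le\Pr[V_u\in L_u]$. By Lemma 5.1, the last sum in the recurrence is at most $\Lambda$. As $\Phi_0=1$ and $(2\Delta)^\alpha\le D^\epsilon$, we obtain

$$\Phi_m\le k^\epsilon\big(1+m(4D^2R)^\alpha\Lambda\big)=k^{\epsilon+o(1)}.\tag{11}$$

Apply Proposition 3.1 to the $k$ functions $Z_u$ at the leaves, with $\Omega=[R]^m$ and $I=\lceil\log M\rceil$. Here $\log M=O(br)=\lambda^{O(1)}$, so the reduction takes time $2^{\lambda^{O(1)}}$. Moreover,

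$$\log n=(1+o(1))\,I\log(kR^m)=(1+o(1))\frac\alpha{\alpha-1}I\log k.$$

If $\varphi$ is satisfiable, part (i) gives a uniform measure on at most $2Mk^I=n^{1-1/\alpha+o(1)}$ atoms. Otherwise, part (iii) and (11) show that every $x\in P$ satisfies

$$H_\alpha(x)\ge\frac{\alpha-\epsilon-o(1)}{\alpha-1}\,I\log k=\Big(1-\frac\epsilon\alpha-o(1)\Big)\log n\ge(1-\epsilon)\log n.\qquad\square$$

## 6 Conclusions and Future Directions

We determined the approximability of entropy minimization under moment constraints for every Rényi order. For the Shannon entropy, no polynomial time method improves on the trivial exponent unless P = NP. For higher orders, maximizing a single atom as in [1] gives both the optimal ratio for the entropy and the optimal exponent for the entropy power.

The result for $\alpha>1$ rests on a quasi-polynomial reduction, and we have not proved it under P $\ne$ NP alone. The main obstacle is Lemma 5.1, which uses the joint distribution of polylogarithmically many gates. Our instances are also highly structured and involve very large constants, so the theorems make no claim about random measurements or problems of moderate size. It would be useful to find conditions on $A$ which separate these instances from families such as couplings, where a constant additive error is achievable.
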